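# Optimal Generalization Bounds for Ranking Using the Integral Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the eigenvalues $\lambda_i$ of the integral operator control the generalization error of kernel ranking with a bounded Lipschitz loss. For $\lambda_i=O(i^{-\alpha})$ with $\alpha>1$, local Rademacher analysis bounds the generalization error by a multiple of the empirical error plus $O(n^{-\alpha/(\alpha+1)})$, where $n$ is the sample size. We reduce this remainder to $O(n^{-1+1/(2\alpha)})$, with no convexity, smoothness or noise assumption. We first obtain a basic bound in terms of an offset Rademacher complexity for ranking. We then show that, on a ball of the reproducing kernel Hilbert space, the remainder is governed by the square root of a truncated log-determinant of the integral operator. Finally, we prove a matching lower bound for every eigenvalue sequence, and we show that no learning algorithm improves on our rates under algebraic decay.

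## Introduction

A pairwise ranking algorithm learns a scoring function by penalizing the pairs of training examples that it orders badly. Generalization analysis asks how far the expected loss $L(f)$ of this function can be from its empirical loss $\hat L_n(f)$. The gap can be of order $1/\sqrt n$, but it is smaller when the empirical loss is small and the kernel has quickly decaying eigenvalues.

Liu et al. (2017) quantified this effect for regularized ranking in a reproducing kernel Hilbert space (RKHS). They assume a bounded kernel, a bounded Lipschitz loss and $\lambda_i\le ci^{-\alpha}$. At fixed confidence, their Theorem 3 takes the form

$$L(f_S)\le\Big(1+\frac1k\Big)\hat L_n(f_S)+O\big(k\,n^{-\frac{\alpha}{\alpha+1}}\big),\tag{1}$$

where $f_S$ is the learned function and $k$ is a free parameter. Their proof uses an estimate for the unit ball of the RKHS, so we read (1) as a statement about functions of bounded norm.

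Under the same assumptions we prove, for $1\le k\le\sqrt n$ and uniformly over the ball,

$$L(f)\le\Big(1+\frac1k\Big)\hat L_n(f)+O\big(k^{1-\frac1\alpha}\,n^{-1+\frac1{2\alpha}}\big).\tag{2}$$

Both exponents improve for every $\alpha>1$. The gain comes from the boundedness of the kernel. Local Rademacher analysis bounds the variance of the loss by its mean times its whole range. We cut the loss into layers of different heights, and show that most of the complexity lies in thin layers, whose variance is much smaller.

The contributions are the following.

1) A two-sided bound over the whole RKHS, valid for every eigenvalue sequence, and an oracle inequality for $f_S$ (Theorem 3).
2) The bound (2) and its optimized form, with no logarithmic factors (Theorem 4).
3) A lower bound showing that, for every eigenvalue sequence, our complexity term is optimal in the worst case up to a universal constant (Theorem 5).
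4) A minimax lower bound under algebraic decay, at every level of the optimal risk (Theorem 6).

### Related Work

**Generalization Bounds of Ranking Algorithms** Agarwal and Niyogi (2009) and Lei, Ledent, and Kloft (2020) analyzed pairwise learning through stability. Clémençon, Lugosi, and Vayatis (2008), Rejchel (2012) and Zhou et al. (2023) obtained fast excess risk rates from U-process theory under variance conditions. Lei and Shi (2023) proved a capacity-dependent oracle inequality for kernel ranking, whose best rate has the exponent in (1).

**Small-Loss Bounds** Srebro, Sridharan, and Tewari (2010) proved fast rates for smooth losses with small risk. For nonsmooth regularized losses, Alishahi et al. (2026) gave dimension-free relative error bounds. Sakaue (2026), extending work of Gupta et al. on inverse optimization, showed that the optimal small-loss regret in online convex optimization scales with the square root of the dimension. This is the closest precedent we know for the square root in our bound.

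**Offset Complexity and Chaining** Offset Rademacher complexity is due to Liang, Rakhlin, and Sridharan (2015), and linear offsets appear in (Zhivotovskiy and Hanneke 2018). Audibert and Bousquet (2007) combined chaining with PAC-Bayesian bounds, and Zhou, Tian, and Liu (2022) chained along noisy approximations. The log-determinant is familiar from Gaussian process prediction (Seeger, Kakade, and Foster 2008). We combine these tools with a decomposition of the loss into layers and a noise level fitted to each eigenvalue.

The next section fixes notation. We then prove the basic bound, derive the upper and lower bounds in terms of eigenvalues, and compare them with earlier results.

## Notations and Preliminaries

The sample $S=\{z_i=(\mathbf x_i,y_i)\}_{i=1}^n$, $n\ge2$, is drawn i.i.d. from a distribution $P$ on $\mathcal X\times\mathbb R$. Put $m=\lfloor n/2\rfloor$. Let $K$ be a measurable kernel with separable RKHS $\mathcal H$ and norm $\|\cdot\|$. We assume $K(\mathbf x,\mathbf x)\le1$. A kernel bounded by $\kappa$ is covered by replacing $\lambda_i$ with $\lambda_i/\kappa$ and $\|f\|^2$ with $\kappa\|f\|^2$.

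The loss $\ell(f,z,z')$ is measurable, takes values in $[0,M]$, and is $G$-Lipschitz:

$$|\ell(f,z,z')-\ell(g,z,z')|\le G\big(|f(\mathbf x)-g(\mathbf x)|+|f(\mathbf x')-g(\mathbf x')|\big).$$

Statements about a ball of $\mathcal H$ need boundedness only on that ball, since $\ell$ can be replaced by $\min(\ell,M)$. In particular, for bounded labels they cover the hinge loss

$$\ell(f,z,z')=\big(|y-y'|-(f(\mathbf x)-f(\mathbf x'))\,\mathrm{sgn}(y-y')\big)_+ .$$

The generalization error and the empirical error are

$$L(f)=\mathbb E\,\ell(f,z,z'),\qquad \hat L_n(f)=\frac1{n(n-1)}\sum_{i\ne j}\ell(f,z_i,z_j).$$

The regularized ranking algorithm returns a minimizer $f_S$ of $\hat L_n(f)+\lambda\|f\|^2$ over $\mathcal H$.

The integral operator is $L_K=\mathbb E[K_{\mathbf x}\otimes K_{\mathbf x}]$, where $K_{\mathbf x}=K(\cdot,\mathbf x)$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros if necessary, sum to at most 1. Our bounds depend on them through

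$$D(s)=\min_{\theta\in\{0,1,2,\dots\}}\Big\{\theta^2+\sum_{i>\theta}\log(1+s\lambda_i)\Big\}.\tag{3}$$

This function is nondecreasing, and $D(s)\le\log\det(I+sL_K)\le s$.

Throughout, $\delta\in(0,1)$ and $t=\log(4/\delta)$. The symbols $C,C_0,C_1,c_0,c_1$ denote positive universal constants, and $C$ may change from line to line.

## A Basic Generalization Bound

We localize by subtracting a multiple of the loss from the Rademacher process.

**Definition 1.** *Let $\sigma_1,\dots,\sigma_m$ be independent Rademacher variables, independent of $S$. For $\eta\in(0,1]$ and $\zeta,B>0$, put*

$$Z=\sup_{f\in\mathcal H}\Big\{\eta\sum_{i=1}^m(\sigma_i-\eta)\,\ell(f,z_i,z_{m+i})-\zeta\|f\|^2\Big\}.$$

*The **offset ranking Rademacher complexity** is $R_n(\eta,\zeta,B)=B\log\mathbb E\,e^{Z/B}$.*

**Theorem 1.** *With probability at least $1-\delta$, every $f\in\mathcal H$ satisfies*

$$|L(f)-\hat L_n(f)|\le\eta\big(L(f)+\hat L_n(f)\big)+\frac2{\eta m}\Big(\zeta\|f\|^2+R_n(\eta,\zeta,B)+B\log\frac2\delta\Big).$$

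*Proof.* Fix a sign and let

$$\Gamma=\sup_f\Big\{\eta m\big[\pm(L(f)-\hat L_n(f))-\eta(L(f)+\hat L_n(f))\big]-2\zeta\|f\|^2\Big\}.$$

The quantity $e^{\Gamma/(2B)}$ is convex in the pair $(L,\hat L_n)$. As in (Clémençon, Lugosi, and Vayatis 2008), we use Hoeffding's representation of $\hat L_n(f)$ as the average, over permutations $\pi$, of $\frac1m\sum_{i\le m}\ell(f,z_{\pi(i)},z_{\pi(m+i)})$.

Write $\ell_i=\ell(f,z_i,z_{m+i})$, and let $\ell_i'$ be the same quantity for an independent copy of $S$. Since $L(f)=\mathbb E\frac1m\sum_i\ell_i'$, Jensen's inequality gives

$$\mathbb E e^{\Gamma/(2B)}\le\mathbb E\exp\Big(\frac1{2B}\sup_f\Big\{\eta\sum_{i=1}^m\big[\pm(\ell_i'-\ell_i)-\eta(\ell_i'+\ell_i)\big]-2\zeta\|f\|^2\Big\}\Big).$$

Exchanging the $i$th pair with its copy preserves the joint law, so $\pm$ can be replaced by $\sigma_i$. The supremum is then at most a sum of two variables distributed as $Z$. By Cauchy–Schwarz, $\mathbb Ee^{\Gamma/(2B)}\le\mathbb Ee^{Z/B}$. Apply Markov's inequality at level $\delta/2$ for each sign. □

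## Tight Generalization Bounds

We now bound $R_n$ by the eigenvalues. The first lemma shows that the offset absorbs the variance of a layer of the loss, provided successive approximations differ by less than the height of that layer.

**Lemma 1.** *Let $p,p'\in\mathbb R$, $\gamma>0$ and $u=(p-\gamma)_+-(p'-2\gamma)_+$. Then*

$$u^2-2\gamma u\le\big((p-p')^2-\gamma^2\big)_+ .$$

*Proof.* The positive part is nondecreasing and 1-Lipschitz, so $u$ lies between $0$ and $p-p'+\gamma$. Hence $|u-\gamma|\le\max(\gamma,|p-p'|)$. Square and subtract $\gamma^2$. □

The second lemma is the main estimate. It concerns a fixed sample.

**Lemma 2.** *Let $v_1,\dots,v_{2m}\in\mathcal H$ have norm at most 1, and let $\phi_1,\dots,\phi_m:\mathcal H\to[0,M]$ satisfy*

$$|\phi_i(f)-\phi_i(g)|\le\max\big(|\langle f-g,v_i\rangle|,\,|\langle f-g,v_{m+i}\rangle|\big).$$

*Let $U\subset\mathcal H$ be a subspace of finite dimension $\theta\ge0$, and let $Q$ be the projection onto $U^\perp$. Put*

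$$A=\eta^2\sum_{i=1}^{2m}Qv_i\otimes Qv_i,\qquad \hat D=\theta^2+\log\det(I+A).$$

*There is a function $Y(\sigma)\ge1$ with $\mathbb E_\sigma Y\le2$ such that, for all $\sigma$ and all $f\in\mathcal H$,*

$$\eta\sum_{i=1}^m(\sigma_i-\eta)\phi_i(f)\le C_1\big(\|f\|^2+\hat D\big)+2M\log Y.$$

*Proof.* Let $\bar e_1,\dots,\bar e_\theta$ be an orthonormal basis of $U$. Let $\mu_j$ be the positive eigenvalues of $A$, with orthonormal eigenvectors $e_j$. Together these finitely many vectors span a space $V$ containing every $v_i$. Since $\phi_i(f)$ depends only on the projection of $f$ onto $V$, we may assume $f\in V$. Write $f_j=\langle f,e_j\rangle$ and $v_{ij}=\langle v_i,e_j\rangle$. Then

$$\sum_jv_{ij}^2\le1,\qquad \eta^2\sum_iv_{ij}v_{ij'}=\mu_j\mathbf 1\{j=j'\}.\tag{4}$$

Call $j$ *large* if $\mu_j\ge1$, and *small* otherwise. Set $a_j=1+\log\mu_j$ for large $j$ and $a_j=\mu_j$ for small $j$. In both cases $a_j\le2\log(1+\mu_j)$, so $\sum_ja_j\le2\hat D$.

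*Step 1: approximations.* For $r\in\mathbb Z$, call $j$ *active at level $r$* if $j$ is large or $2^r\le\mu_j$. Define independent random vectors $F_r\in V$ coordinate by coordinate.

- The coordinate along $\bar e_l$ is $\epsilon_rq_{lr}$. Here $\epsilon_r=2^r/(6\sqrt\theta)$, and the integer $q_{lr}$ is $\langle f,\bar e_l\rangle/\epsilon_r$ rounded toward zero.
- The coordinate along an inactive $e_j$ is $0$.
- The coordinate along an active $e_j$ is $f_j+\tau_{jr}\xi_{jr}$, where the $\xi_{jr}$ are independent standard Gaussian variables and
$$\tau_{jr}^2=\frac{4^r}{240\,(a_j+2r_+)}.$$

In this proof $\mathbb E$ denotes expectation over the $\xi_{jr}$. Note that $\mathbb E\|F_r-f\|\to0$ as $r\to-\infty$.

We also define a product probability measure $\pi_r$ on $V$ that depends on neither $f$ nor $\sigma$. Along $\bar e_l$, it gives the point $\epsilon_rq$, $q\in\mathbb Z$, the mass $\tanh(2^{r-1}/\theta)\,e^{-|q|2^r/\theta}$. Along an inactive $e_j$ it is the point mass at $0$. Along an active $e_j$ it is $N(0,\tau_{jr}^2+a_j)$.

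*Step 2: relative entropy.* Let $\mathrm{KL}_r$ be the relative entropy of the law of $F_r$ with respect to $\pi_r$. We claim that

$$\sum_{r\in\mathbb Z}2^r\,\mathrm{KL}_r\le C(\|f\|^2+\hat D).\tag{5}$$

We use the inequality $\sum_r2^r\psi(2^r)\le2\int_0^\infty\psi$, valid for nonincreasing $\psi\ge0$.

A coordinate $w=\langle f,\bar e_l\rangle$ contributes $|q_{lr}|2^r/\theta+\log\coth(2^{r-1}/\theta)$ to $\mathrm{KL}_r$. The first term is at most $6|w|/\sqrt\theta$, and it vanishes unless $2^r\le6\sqrt\theta|w|$. Its weighted sum is therefore at most $72w^2$. The weighted sum of the second term is at most $C\theta$, because $\log\coth$ is integrable on $(0,\infty)$. So the $\theta$ coordinates in $U$ contribute at most $72\|f\|^2+C\theta^2$.

An active coordinate $j$ contributes at most

$$\frac12\Big[\frac{f_j^2}{\tau_{jr}^2+a_j}+\log\Big(1+\frac{a_j}{\tau_{jr}^2}\Big)\Big].$$

For the first term,

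$$\sum_r\frac{2^r}{\tau_{jr}^2+a_j}\le\sum_{2^r\le a_j}\frac{2^r}{a_j}+240\sum_{2^r>a_j}\frac{a_j+2r_+}{2^r}\le C.$$

For the second, the inequality $\log(1+x+y)\le\log(1+x)+y$ gives

$$\sum_r2^r\log\Big(1+\frac{a_j}{\tau_{jr}^2}\Big)\le2\int_0^\infty\log\Big(1+\frac{240a_j^2}{x^2}\Big)dx+480a_j\sum_{r\ge1}\frac r{2^r}\le Ca_j.$$

Summing over $j$ proves (5).

*Step 3: increments.* For $h,h'\in V$ put

$$W_r(h,h')=\frac{\eta^2}2\sum_{i=1}^{2m}\big(4^{-r}\langle h-h',v_i\rangle^2-1\big)_+ .$$

We claim that

$$\sum_{r\in\mathbb Z}2^r\,\mathbb EW_r(F_r,F_{r+1})\le C(\|f\|^2+\hat D).\tag{6}$$

Split $2^{-r}\langle F_r-F_{r+1},v_i\rangle=H_i+X_i+T_i$ into the contributions of $U$, of the large indices and of the small indices. The rounding error at level $r$ has norm at most $2^r/6$, so $|H_i|\le1/2$. Hence

$$\big((H_i+X_i+T_i)^2-1\big)_+\le\big(3X_i^2-\tfrac14\big)_++3T_i^2.$$

For large $j$, let $\beta_j=a_j+2r_+\ge1$. The variable $X_i$ is centered Gaussian with variance at most $\sum_{j\text{ large}}v_{ij}^2/(48\beta_j)$. For a standard Gaussian $\xi$, the function $\chi(w)=\mathbb E(3w\xi^2-\frac14)_+$ is convex and nondecreasing, and $\chi(0)=0$. Since $x_+\le e^x$, for $\beta\ge1$ we have

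$$\chi\Big(\frac1{48\beta}\Big)=\frac1{4\beta}\,\mathbb E\Big(\frac{\xi^2}4-\beta\Big)_+\le\frac{e^{-\beta}}4\,\mathbb Ee^{\xi^2/4}\le e^{-\beta}.$$

Jensen's inequality and both parts of (4) now give

$$\eta^2\sum_i\mathbb E\big(3X_i^2-\tfrac14\big)_+\le\eta^2\sum_i\sum_{j\text{ large}}v_{ij}^2e^{-\beta_j}=\sum_{j\text{ large}}\mu_je^{-\beta_j}\le e^{-2r_+}\sum_ja_j.$$

As $\sum_r2^re^{-2r_+}<\infty$, the large indices contribute at most $C\hat D$ to (6).

For small $j$, let $\Delta_{jr}=\langle F_r-F_{r+1},e_j\rangle$. By (4), $\eta^2\sum_iT_i^2=4^{-r}\sum_{j\text{ small}}\mu_j\Delta_{jr}^2$. If $2^r>\mu_j$, then $\Delta_{jr}=0$. Otherwise

$$\mathbb E\Delta_{jr}^2\le\frac{4^r}{48\mu_j}+f_j^2\,\mathbf 1\{2^{r+1}>\mu_j\}.$$

Thus $\sum_r2^{-r}\mu_j\mathbb E\Delta_{jr}^2\le a_j+2f_j^2$. Summing over $j$ proves (6).

*Step 4: summing the layers.* Define

$$u_{ir}(h,h')=(\phi_i(h)-2^r)_+-(\phi_i(h')-2^{r+1})_+,\qquad \Lambda_r=2^{-r}\eta\sum_{i=1}^m(\sigma_i-\eta)u_{ir}.$$

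By $\cosh x\le e^{x^2/2}$, Lemma 1 and the Lipschitz condition, all $h,h'$ satisfy

$$\log\mathbb E_\sigma e^{\Lambda_r}\le\frac{\eta^2}{2\cdot4^r}\sum_{i=1}^m\big(u_{ir}^2-2^{r+1}u_{ir}\big)\le W_r.$$

So $Y_r=\iint e^{\Lambda_r-W_r}\,d\pi_r(h)\,d\pi_{r+1}(h')$ has $\mathbb E_\sigma Y_r\le1$, and it does not depend on $f$. The Donsker–Varadhan inequality $\int\Phi\,d\nu\le\mathrm{KL}(\nu\|\pi)+\log\int e^\Phi d\pi$ gives, for every $\sigma$,

$$\mathbb E\Lambda_r(F_r,F_{r+1})\le\mathbb EW_r(F_r,F_{r+1})+\mathrm{KL}_r+\mathrm{KL}_{r+1}+\log(1+Y_r).\tag{7}$$

Let $r^*$ be the integer with $M\le2^{r^*}<2M$. Since $\phi_i\le M$, telescoping gives

$$\sum_{r=r_0}^{r^*-1}u_{ir}(F_r,F_{r+1})=(\phi_i(F_{r_0})-2^{r_0})_+ .$$

The expectation of the right side tends to $\phi_i(f)$ as $r_0\to-\infty$. Multiply (7) by $2^r$, sum over $r<r^*$, and use (5) and (6):

$$\eta\sum_i(\sigma_i-\eta)\phi_i(f)\le C_1(\|f\|^2+\hat D)+\sum_{r<r^*}2^r\log(1+Y_r).$$

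By concavity, the last sum is at most $2^{r^*}\log Y$, where $Y=1+\sum_{r<r^*}2^{r-r^*}Y_r$. This $Y$ has the required properties. □

We next pass from the sample eigenvalues to those of the integral operator.

**Theorem 2.** *For all $\eta\in(0,1]$ and $\rho>0$,*

$$R_n\Big(\eta,\ \frac{4C_1G^2}\rho,\ C_1\rho+2M\Big)\le C_1\rho\,D(\eta^2n)+2M\log2.$$

*Proof.* Let $\theta$ attain the minimum in $D(\eta^2n)$, and let $U$ be spanned by the first $\theta$ eigenvectors of $L_K$. Apply Lemma 2 with $v_i=K_{\mathbf x_i}$ and

$$\phi_i(h)=\rho^{-1}\ell\big(\rho h/(2G),z_i,z_{m+i}\big)\in[0,M/\rho].$$

After multiplying by $\rho$ we obtain $Z\le C_1\rho\hat D+2M\log Y$.

To bound $\hat D$, expand in principal minors:

$$\det(I+A)=\sum_{J\subset\{1,\dots,2m\}}\eta^{2|J|}\det\big(\langle Qv_i,Qv_{i'}\rangle\big)_{i,i'\in J}.$$

The vectors $Qv_i$ are i.i.d., and their second-moment matrix in the eigenbasis of $L_K$ is $\mathrm{diag}(\lambda_j)_{j>\theta}$. By the Cauchy–Binet formula, a minor of order $q$ has expectation $q!\sum_{\theta<j_1<\dots<j_q}\lambda_{j_1}\cdots\lambda_{j_q}$. Since $\binom{2m}qq!\le n^q$,

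$$\mathbb E\det(I+A)\le\prod_{j>\theta}(1+\eta^2n\lambda_j),\qquad\text{that is,}\qquad\mathbb Ee^{\hat D}\le e^{D(\eta^2n)}.$$

Let $B=C_1\rho+2M$. Jensen's inequality, first over $\sigma$ and then over $S$, gives $\mathbb Ee^{Z/B}\le2^{2M/B}e^{C_1\rho D(\eta^2n)/B}$. □

Theorems 1 and 2 combine into the main result.

**Theorem 3.** *Let $k\ge1$.*

*(a) Let $\lambda>0$ and put*

$$\Delta=\frac{CG^2k^2\big(D(n/k^2)+t\big)}{\lambda n^2}+\frac{CMkt}n.$$

*With probability at least $1-\delta$, every $f\in\mathcal H$ satisfies*

$$|L(f)-\hat L_n(f)|\le\frac{\min\{L(f),\hat L_n(f)\}}k+\lambda\|f\|^2+\Delta,\tag{8}$$

*and the regularized ranking algorithm with parameter $\lambda$ satisfies*

$$L(f_S)\le\inf_{g\in\mathcal H}\Big\{\Big(1+\frac3k\Big)L(g)+4\lambda\|g\|^2\Big\}+3\Delta.\tag{9}$$

*(b) Let $R>0$. With probability at least $1-\delta$, every $f$ with $\|f\|\le R$ satisfies*

$$|L(f)-\hat L_n(f)|\le\frac{\min\{L(f),\hat L_n(f)\}}k+\frac{Ck}n\Big(GR\sqrt{D(n/k^2)+t}+Mt\Big).\tag{10}$$

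*Proof.* Take $\eta=1/(2k+1)$ in Theorems 1 and 2. Substitute $L+\hat L_n=2\min\{L,\hat L_n\}+|L-\hat L_n|$ and divide by $1-\eta\ge2/3$. We have $2\eta/(1-\eta)=1/k$, $\eta m\ge n/(9k)$ and $\eta^2n\le n/k^2$. Therefore

$$|L(f)-\hat L_n(f)|\le\frac{\min\{L(f),\hat L_n(f)\}}k+\frac{27k}n\Big(\frac{4C_1G^2\|f\|^2}\rho+C_1\rho\big(D(n/k^2)+t\big)+2Mt\Big).$$

The choice $\rho=108C_1G^2k/(\lambda n)$ gives (8).

For (9), apply (8) to $f_S$, use the minimizing property of $f_S$, and then apply (8) to $g$:

$$\begin{aligned}L(f_S)&\le(1+\tfrac1k)\big(\hat L_n(g)+\lambda\|g\|^2\big)+\Delta\\&\le(1+\tfrac1k)\big((1+\tfrac1k)L(g)+2\lambda\|g\|^2+\Delta\big)+\Delta.\end{aligned}$$

For (10), take $\lambda=Gk\sqrt{D(n/k^2)+t}/(Rn)$ in (8). □

Under algebraic decay, $k$ can be chosen after seeing the data at the cost of a constant factor. Below, $C'$ denotes constants that depend only on $\alpha,c,G,M$ and $R$.

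**Theorem 4.** *Suppose that $\lambda_i\le ci^{-\alpha}$ with $\alpha>1$, and put*

$$\Psi(\varepsilon)=\frac{\varepsilon^{\frac{\alpha-1}{2\alpha-1}}}{\sqrt n}+n^{-1+\frac1{2\alpha}}+\sqrt{\frac{\varepsilon t}n}+\frac tn.$$

*With probability at least $1-\delta$, for all $\|f\|\le R$ and all $k\in[1,\sqrt n]$, with $\varepsilon_f=\min\{L(f),\hat L_n(f)\}$,*

$$|L(f)-\hat L_n(f)|\le\frac{\varepsilon_f}k+C'\Big(k^{1-\frac1\alpha}n^{-1+\frac1{2\alpha}}+\frac{kt}n\Big),\tag{11}$$

$$|L(f)-\hat L_n(f)|\le C'\,\Psi(\varepsilon_f).\tag{12}$$

*On the same event, every minimizer $\hat f$ of $\hat L_n$ over the ball satisfies $L(\hat f)-L^*\le C'\Psi(L^*)$, where $L^*=\inf_{\|f\|\le R}L(f)$.*

*Proof.* Taking $\theta=0$ in (3) gives $D(s)\le\int_0^\infty\log(1+csx^{-\alpha})\,dx\le C's^{1/\alpha}$. Write $r_n=n^{-1+1/(2\alpha)}$.

For each integer $j\ge0$ with $k_j=2^{-j}\sqrt n\ge1$, apply (10) with $k_j$ and failure probability $2^{-j-1}\delta$. Since $j+1\le C'2^{j/\alpha}$, the remainder is at most

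$$C'\frac{k_j}n\big(2^{j/\alpha}+t\big)=C'\Big(k_j^{1-1/\alpha}r_n+\frac{k_jt}n\Big).$$

For every $k\in[1,\sqrt n]$ some $k_j$ lies in $[k,2k)$. A union bound proves (11).

Given $\varepsilon\in[0,M]$, choose

$$k=\max\Big\{1,\ \min\Big(\sqrt n,\ (\varepsilon/r_n)^{\frac\alpha{2\alpha-1}},\ \sqrt{\varepsilon n/t}\Big)\Big\}.$$

Because $r_n^{\alpha/(2\alpha-1)}=n^{-1/2}$,

$$\frac\varepsilon k+k^{1-1/\alpha}r_n+\frac{kt}n\le\frac\varepsilon{\sqrt n}+2\Psi(\varepsilon)\le C'\Psi(\varepsilon).$$

This proves (12). Finally, two applications of (11), as in the proof of (9), give $L(\hat f)\le(1+3/k)L^*+C'(k^{1-1/\alpha}r_n+kt/n)$. Choose $k$ as above with $\varepsilon=L^*$. □

**Remark 1.** Comparing $f_S$ with $0$ shows that $\|f_S\|^2\le M/\lambda$. So for fixed $\lambda$, (11) and (12) apply to $f_S$. If $\hat L_n(f_S)=O(n^{-\beta})$, the gap is

$$O\Big(n^{-\frac12-\frac{\beta(\alpha-1)}{2\alpha-1}}+n^{-1+\frac1{2\alpha}}\Big).$$

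If some $g\in\mathcal H$ has $L(g)=0$, then (9) with $k=1$ and $\lambda=n^{-1+1/(2\alpha)}$ gives $L(f_S)=O(n^{-1+1/(2\alpha)})$.

### Lower Bounds

In this subsection, $(\lambda_i)$ is any nonincreasing nonnegative sequence with $\sum_i\lambda_i\le1$, and $D$ is defined from it by (3). Call $(K,P)$ *admissible* if $K(\mathbf x,\mathbf x)\le1$, the labels lie in $[-1,1]$, and the $i$th eigenvalue of $L_K$ is at most $\lambda_i$ for every $i$. We use the hinge loss, for which $G=1$ and $M=4$ on the unit ball.

The first result shows that the term $k\sqrt{D(n/k^2)}/n$ in (10) cannot be reduced.

**Theorem 5.** *Let $k\ge1$ and suppose that $D(n/k^2)\ge C_0$. There is an admissible $(K,P)$ for which, with probability at least $c_0$, some $f$ with $\|f\|\le1$ satisfies*

$$L(f)\ge\Big(1+\frac1k\Big)\hat L_n(f)+c_0\,\frac kn\sqrt{D(n/k^2)}.$$

*Proof.* Write $s=n/k^2$ and $D=D(s)$, so that $n\ge s\ge D\ge C_0$. The inputs will be points of the unit ball of $\ell^2$, and $K$ will be the inner product. The origin has label $0$ and mass $p_0\ge1/2$. Every other atom $x$ has mass $p_x$ and a common label $b\in(0,1]$. If $N_0$ and $N_x$ are the sample counts, then

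$$L(f)=2p_0\sum_{x\ne0}p_x(b-f(x))_+,\qquad\hat L_n(f)=\frac{2N_0}{n(n-1)}\sum_{x\ne0}N_x(b-f(x))_+ .\tag{13}$$

*Grouping the eigenvalues.* Let $d_i=\log(1+s\lambda_i)$. Call $i$ *high* if $d_i\ge1$. Otherwise call it *middle* if $\lambda_i\ge2/n$, and *low* if $\lambda_i<2/n$. Only finitely many indices are high or middle.

Partition the high indices into consecutive groups, starting from $i_0=0$. If $i_{g-1}+1$ is high, let $a_g$ be the largest integer $a\ge1$ with $d_{i_{g-1}+a}\ge a$. Group $g$ consists of the next $a_g$ indices and ends at $i_g=i_{g-1}+a_g$. By maximality, $d_{i_g+1}<a_g+1$. Hence $a_{g+1}\le a_g$, and the $d_i$ in group $g+1$ sum to at most $2a_g^2$.

Give each high group the weight $\omega_g=a_g$. Make each middle index $i$ a group of its own, with weight $\sqrt{s\lambda_i}$. Let $\Omega=\sum_g\omega_g^2$ and $T=\sum_{i\text{ low}}\lambda_i$. Taking $\theta=a_1$ in (3), or $\theta=0$ if no index is high, gives

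$$D\le3\Omega+sT.$$

*Case 1: $sT\ge D/2$.* For each low $i$, give the coordinate vector $e_i$ the mass $\lambda_i/8<1/(4n)$. Let $b=(nT)^{-1/2}$, which is at most 1 if $C_0\ge2$. This pair is admissible.

By Markov's inequality, with probability at least $1/2$ at most $nT/4$ sample points differ from the origin. The unobserved atoms then have total mass at least $T/16$. The function $f=b\sum_{e_i\text{ observed}}e_i$ has $\|f\|\le1$ and $\hat L_n(f)=0$, while

$$L(f)\ge\frac{bT}{16}=\frac k{16n}\sqrt{sT}.$$

*Case 2: $\Omega\ge D/6$.* Each group uses the coordinates indexed by its members. In these coordinates we choose unit vectors $x$ as atoms, together with vectors $w_x$ of norm at most 1, such that

$$\langle w_x,x\rangle=-\tfrac14,\qquad\langle w_x,x'\rangle\ge0\quad\text{for every other atom }x'.\tag{14}$$

A group of size one has a single atom, its coordinate vector, with $w_x=-x/4$.

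For a group of size $a\ge2$, choose $\lceil e^{(a-1)/8}\rceil$ vectors $v\in\{\pm(a-1)^{-1/2}\}^{a-1}$ with pairwise inner products at most $1/2$. A greedy choice succeeds, since by Hoeffding's inequality each chosen vector excludes at most a fraction $e^{-(a-1)/8}$ of the cube. Put $x=(v,1)/\sqrt2$ and $w_x=(-v,\frac12)/\sqrt2$. Then (14) holds.

We assign to each atom a mass $p_x$ and a number $k_x\in[1,k]$.

- In a high group of size $a$, let $p_x=a/(144s)$ and $k_x=k$. The group has total mass at most $e^a/(72s)\le\lambda_{i_g}/2$, because $s\lambda_{i_g}\ge e^a-1$.
- For a middle index $i$, let $p_x=\lambda_i/2$ and $k_x=\sqrt{np_x}$. Here $k_x\le k$ because $s\lambda_i<2$.

The total mass is at most $1/2$, and the second-moment operator is at most $\mathrm{diag}(\lambda_i)$. So the pair is admissible. Moreover, every atom of group $g$ satisfies

$$\frac{p_x}{k_x}\ge\frac{k\,\omega_g}{144\,n}.\tag{15}$$

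Put $p_x'=(1+1/k_x)^{-3}p_x$, and call $x$ *deficient* if $N_x\le np_x'$. A $\mathrm{Bin}(n,q)$ variable with $q>1/n$ is at least its mean with probability greater than $1/4$ (Greenberg and Mohri 2014). Taking $q=1-p_x'$ gives $\Pr\{\mathrm{Bin}(n,p'_x)\le np_x'\}\ge1/4$. By Cauchy–Schwarz applied to the likelihood ratio, and since $p_x-p_x'\le3p_x/k_x$,

$$\Pr\{x\text{ is deficient}\}\ge\frac1{16}\Big(1+\frac{(p_x-p_x')^2}{p_x(1-p_x)}\Big)^{-n}\ge\frac1{16}e^{-18np_x/k_x^2}.$$

The right side equals $e^{-a/8}/16$ in a high group of size $a$, and $e^{-18}/16$ in a middle group.

Multinomial counts are negatively associated (Joag-Dev and Proschan 1983). In particular, the probability that several counts all exceed given thresholds is at most the product of the individual probabilities. A high group therefore has no deficient atom with probability at most $\exp(-e^{-1/8}/16)$.

Call a group *good* if it has a deficient atom. Every group is good with probability at least $c_1=e^{-18}/16$. The sum $\Omega'=\sum_{g\text{ good}}\omega_g^2$ is at most $\Omega$ and has mean at least $c_1\Omega$, so

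$$\Pr\{\Omega'\ge c_1\Omega/2\}\ge c_1/2.$$

Take $C_0=32/c_1$. Then $(n-1)(1+1/k)-n\ge n/(2k)$, and Chebyshev's inequality gives

$$\Pr\{N_0\le(n-1)(1+1/k)p_0\}\ge1-8/s\ge1-c_1/4.$$

Both events hold with probability at least $c_1/4$. When they do, pick a deficient atom $x_g$ in each good group and set

$$f=\Omega^{-1/2}\sum_{g\text{ good}}\omega_gw_{x_g}.$$

Then $\|f\|\le1$. By (14), $(-f(x))_+$ equals $\omega_g/(4\sqrt\Omega)$ at $x_g$ and vanishes at all other atoms. Also $(-f)_+\le(b-f)_+\le(-f)_++b$, and $p_x-(1+1/k)^2p_x'\ge p_x/(2k_x)$. Thus (13) and (15) give

$$L(f)-\Big(1+\frac1k\Big)\hat L_n(f)\ge\sum_{g\text{ good}}\frac{\omega_g}{4\sqrt\Omega}\cdot\frac{p_{x_g}}{2k_{x_g}}-2b\ge\frac{c_1k\sqrt\Omega}{2304\,n}-2b.$$

It remains to fix $b>0$ small enough in advance. □

The second result applies to every learning algorithm, including those whose output lies outside $\mathcal H$. Here $L^*=\inf_{\|f\|\le1}L(f)$.

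**Theorem 6.** *(a) Let $d\ge1$ and $1/n\le p\le\lambda_d/2$, and put $h=(np)^{-1/2}$. For every algorithm $\hat f$ there is an admissible $(K,P)$ with*

$$L^*\le2(1-h)p\sqrt d,\qquad\mathbb EL(\hat f)-L^*\ge\frac1{64}\sqrt{\frac{pd}n}.$$

*(b) Let $\lambda_i=ci^{-\alpha}$, $n\ge2/c$ and $\varepsilon\in[0,1]$. For every algorithm $\hat f$ there is an admissible $(K,P)$ with $L^*\le\varepsilon$ and*

$$\mathbb EL(\hat f)-L^*\ge c'\Big(\frac{\varepsilon^{\frac{\alpha-1}{2\alpha-1}}}{\sqrt n}+n^{-1+\frac1{2\alpha}}\Big),$$

*where $c'>0$ depends only on $\alpha$ and $c$.*

*Proof.* (a) We use Assouad's method. Take the linear kernel on $\{0,e_1,\dots,e_d\}$ and let $b=d^{-1/2}$. Each $e_i$ has mass $p$. The origin has label $0$ and mass $1-dp\ge1/2$. For $\nu\in\{\pm1\}^d$, the label of $e_i$ is $\nu_ib$ with probability $(1+h)/2$, and $-\nu_ib$ otherwise. All these pairs are admissible. Let $f_\nu=b\sum_i\nu_ie_i$, which has norm 1.

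We check that $f_\nu$ minimizes the conditional loss at every pair of inputs. At $(e_i,e_j)$, with $u=f(e_i)-f(e_j)$, this loss is

$$q_+(2b-u)_++q_-(2b+u)_+,\qquad q_\pm\ge0,\quad q_+-q_-=h(\nu_i-\nu_j)/2.$$

It is minimized at $u=b(\nu_i-\nu_j)$. At $(e_i,0)$, with $u_i=\nu_i(f(e_i)-f(0))$, it is

$$\tfrac{1+h}2(b-u_i)_++\tfrac{1-h}2(b+u_i)_+ .$$

This has minimum $(1-h)b$ at $u_i=b$, and is at least $b$ when $u_i\le0$. Hence $L^*=L(f_\nu)$, and every function $f$ satisfies

$$L(f)-L^*\ge phb\,\#\{i:u_i\le0\}.$$

Also $L^*\le2\,\mathbb E|y-f_\nu(\mathbf x)|=2(1-h)p\sqrt d$.

If $\nu$ and $\nu'$ differ in one coordinate, the laws of one observation have Hellinger affinity $1-p(1-\sqrt{1-h^2})\ge1-1/n$. By Le Cam's inequality, the two error probabilities of any test between them sum to at least $\frac12(1-1/n)^{2n}\ge1/32$. Averaged over uniform $\nu$, the expected number of indices with $u_i\le0$ is therefore at least $d/64$. Since $phbd=\sqrt{pd/n}$, the claim follows.

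(b) Taking $p=1/n$ and $d=\lfloor(cn/2)^{1/\alpha}\rfloor$ in (a) gives $L^*=0$ and the second term.

For $\varepsilon>0$, take $d=\lceil\varepsilon^{-2/(2\alpha-1)}\rceil$ and $p=\lambda_d/2$. Then $2p\sqrt d\le\varepsilon$, since $c\le1$. If $p\ge1/n$, part (a) gives the first term. If $p<1/n$, then $2\varepsilon^{-2/(2\alpha-1)}\ge d>(cn/2)^{1/\alpha}$, so the first term is at most a constant times the second. Use whichever construction gives the larger bound. □

Integrating the tail bound of Theorem 4 shows that empirical minimization over the unit ball attains the rate in (b) without knowing $\varepsilon$. This is therefore the minimax rate.

### Comparison with Related Work

**Algebraic decay.** The table compares Theorem 4 with Theorem 3 of Liu et al. (2017), at fixed confidence and radius.

| Quantity | Liu et al. (2017) | Theorem 4 |
|---|---|---|
| Remainder added to $(1+1/k)\hat L_n$ | $k\,n^{-\frac\alpha{\alpha+1}}$ | $k^{1-\frac1\alpha}n^{-1+\frac1{2\alpha}}$ |
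| The same, for $\alpha=3$ and fixed $k$ | $n^{-3/4}$ | $n^{-5/6}$ |
| Gap when $\hat L_n=O(n^{-1/2})$ | $n^{-\frac12-\frac{\alpha-1}{4\alpha+4}}$ | $n^{-\frac12-\frac{\alpha-1}{4\alpha-2}}$ |

**Factorial decay.** Let $\lambda_i=c/i!$ and let $n$ be large. The least $\theta$ with $\theta!\ge cn$ gives $D(n)\le\theta^2+2$. Conversely, let $\theta_0=\lfloor\log n/(2\log\log n)\rfloor$. Then $\log(1+n\lambda_i)\ge\theta_0$ for all $i\le\theta_0$, so $D(n)\ge3\theta_0^2/4$. By Theorems 3 and 5, the optimal uniform remainder for fixed $k$ has order

$$\frac{\log n}{n\log\log n}.$$

Theorem 4 of Liu et al. (2017) asserts a remainder $O(k/n)$ for $f_S$, with constants independent of $\lambda$. That assertion cannot hold. Take $p=1/n$ in Theorem 6(a), with $d$ as large as allowed, and let $\lambda=1/n$. Comparison with $f_\nu$ gives $\|f_S\|\le1$ and $\hat L_n(f_S)\le1/n$, whereas $n\,\mathbb EL(f_S)\ge\sqrt d/64\to\infty$.

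**Oracle inequalities.** Theorem 1 of Lei and Shi (2023) assumes a convex loss, a variance condition, and entropy numbers of order $i^{-1/(2p)}$, where $p$ plays the role of $1/\alpha$. Its remainder is at least of order $\lambda^{-1/\alpha}/n$. The spectral term in (9) with $k=1$ has order $n^{1/\alpha-2}/\lambda$, which is smaller by the factor $(\lambda n)^{1-1/\alpha}$ when $\lambda>1/n$. If $\mathcal H$ contains a function of zero risk, the resulting rates are $n^{-\alpha/(\alpha+1)}$ and $n^{-1+1/(2\alpha)}$, respectively. If the Bayes risk is large and a favorable variance condition holds, their excess risk bound can be the smaller one.

**Online bounds.** Sakaue (2026) obtains the optimal regret $O(\sqrt d+d^{1/4}\sqrt{\Delta^\star})$ on the $d$-dimensional Euclidean ball, where $\Delta^\star$ is the cumulative loss of the best comparator above the per-round minima. That result concerns convex losses and a specially designed online algorithm. Theorem 3 is a uniform bound, so it applies to every algorithm with output in $\mathcal H$, and it allows nonconvex losses and arbitrary spectra. The two problems also have different answers. For $d$ eigenvalues equal to $1/d$, with $d$ large and $2d\le n\le e^d$, Theorems 3 and 5 with $k=1$ give a uniform remainder of exact order $\sqrt{d\log(n/d)}/n$.

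## Conclusion

For bounded Lipschitz ranking losses on the unit ball, the worst-case remainder in $L\le(1+1/k)\hat L_n+\text{remainder}$ has order $k\sqrt{D(n/k^2)}/n$, whenever $D(n/k^2)$ exceeds a universal constant. Under algebraic decay this replaces $n^{-\alpha/(\alpha+1)}$ by $n^{-1+1/(2\alpha)}$ and yields the minimax excess risk at every level of the optimal risk. We have not optimized the constants. Our lower bounds choose the kernel together with the distribution, and finding the exact remainder for a prescribed kernel is a natural next question.

## References

Agarwal, S., and Niyogi, P. 2009. Generalization bounds for ranking algorithms via algorithmic stability. *Journal of Machine Learning Research* 10:441–474.

Alishahi, M.; Munteanu, A.; Omlor, S.; and Phillips, J. M. 2026. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726.

Audibert, J.-Y., and Bousquet, O. 2007. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research* 8:863–889.

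Clémençon, S.; Lugosi, G.; and Vayatis, N. 2008. Ranking and empirical minimization of U-statistics. *The Annals of Statistics* 36:844–874.

Greenberg, S., and Mohri, M. 2014. Tight lower bound on the probability of a binomial exceeding its expectation. *Statistics & Probability Letters* 86:91–98.

Joag-Dev, K., and Proschan, F. 1983. Negative association of random variables with applications. *The Annals of Statistics* 11:286–295.

Lei, G., and Shi, L. 2023. Pairwise ranking with Gaussian kernels. arXiv:2304.03185.

Lei, Y.; Ledent, A.; and Kloft, M. 2020. Sharper generalization bounds for pairwise learning. In *Advances in Neural Information Processing Systems 33*.

Liang, T.; Rakhlin, A.; and Sridharan, K. 2015. Learning with square loss: Localization through offset Rademacher complexity. In *Proceedings of the 28th Conference on Learning Theory*.

Liu, Y.; Liao, S.; Lin, H.; Yue, Y.; and Wang, W. 2017. Generalization analysis for ranking using integral operator. In *Proceedings of the 31st AAAI Conference on Artificial Intelligence*.

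Rejchel, W. 2012. On ranking and generalization bounds. *Journal of Machine Learning Research* 13:1373–1392.

Sakaue, S. 2026. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.

Seeger, M. W.; Kakade, S. M.; and Foster, D. P. 2008. Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory* 54:2376–2382.

Srebro, N.; Sridharan, K.; and Tewari, A. 2010. Optimistic rates for learning with a smooth loss. arXiv:1009.3896.

Zhivotovskiy, N., and Hanneke, S. 2018. Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science* 742:27–49.

Zhou, J.; Huang, S.; Feng, H.; Wang, P.; and Zhou, D.-X. 2023. Fine-grained analysis of non-parametric estimation for pairwise learning. arXiv:2305.19640.

Zhou, R.; Tian, C.; and Liu, T. 2022. Stochastic chaining and strengthened information-theoretic generalization bounds. arXiv:2201.12192.
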